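# TWO-SAMPLE FUNCTIONAL LINEAR MODELS WITH A TIME-VARYING RATIO

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider two functional linear regressions with slopes $b(t)$ and $\theta(t)b(t)$, where $\theta$ and $b$ are unknown and have Hölder smoothness $s>0$ and $\beta\ge0$. The curves are fully observed, and their unknown covariances generate the Sobolev space of order $\alpha/2$. Under moment conditions we obtain the following rates, with matching lower bounds for normal errors. If $b$ is positive and bounded away from zero, the minimax $L_2$ rate for $\theta$ is $n^{-s/(2s+\alpha+1)}$, even when $b$ has no smoothness. For such slopes we also find the minimax exponent for smooth averages of $\theta$ whenever $s+\beta>1/2$. Apart from the borderline $\min(s,\beta)=\alpha/2$, these averages are root-$n$ estimable if and only if $\min(s,\beta)>\alpha/2$ and $s+\beta\ge\alpha+1/2$. When both inequalities are strict, a jackknife estimator is asymptotically normal, and efficient for normal errors. If $b$ may vanish or change sign, the minimax rate in the norm weighted by $b^2$ is the slower of the rate above and the detection rate for $b$. For periodic analytic curves and ratios, not knowing the slope can change the exponent even when the slope is positive.

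*Key words and phrases:* Functional linear regression, generalized jackknife, inverse problem, minimax rate of convergence, semiparametric comparison, semiparametric efficiency.

## 1. Introduction

The one-sample theory of functional linear regression is well developed; see Cai and Hall (2006), Hall and Horowitz (2007) and Yuan and Cai (2010). To compare two treatment arms, Xu, Zhang, and Liang (2019) assumed that the two regression functions differ by a constant factor $\theta$. They obtained a root-$n$ estimator that is efficient for normal errors. They closed by asking what happens when $\theta$ depends on time, and named identifiability, limiting distributions and efficiency as the open issues.

This paper addresses that question. Let $(Y_i,X_i,U_i)$, $i=1,\dots,n$, be independent copies from

$$Y=a_U+\int_0^1X(t)\{1-U+U\theta(t)\}b(t)\,dt+\varepsilon. \tag{1.1}$$

Here $U\in\{0,1\}$, $\pi_u=P(U=u)>0$, and the intercepts $a_0,a_1$ are unrestricted. We write $b_0=b$ and $b_1=\theta b$.

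A constant ratio commutes with the covariance operator, so it can be read off the two cross-covariance functions. A time-varying ratio does not commute, and an ill-posed inversion is needed. One could divide two slope estimates, but this inherits the roughness of $b$ and breaks down at its zeros. Zeros matter in practice: the slope estimated in the AIDS study of Xu, Zhang, and Liang (2019) changes sign.

We answer three questions, for covariances of Sobolev type with eigenvalues of order $j^{-\alpha}$.

1. *Must the slopes be estimable for their ratio to be estimable?* Not if $b$ is positive and bounded away from zero. Then $\theta$ can be estimated at the rate available when $b$ is known (Theorem 1).
2. *When does root-$n$ efficient inference survive?* For such slopes, Theorem 2 gives the minimax exponent for $\int w\theta$, with $w$ smooth, when $s+\beta>1/2$. Unlike the rate for $\theta$ itself, it depends on the smoothness of $b$. Theorem 3 gives an estimator that is efficient for normal errors throughout the interior of the root-$n$ region.
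3. *What do zeros and sign changes cost?* In the norm weighted by $b^2$, they add exactly the rate at which $b$ can be detected (Theorem 4).

Theorem 5 shows that the first answer has limits. For periodic analytic curves, an unknown slope costs a power of $n$ when the ratio is less regular than the curves.

The closest earlier work concerns other models. Regression with errors in variables is also a ratio of two inverse problems (Fan and Truong, 1993), and Theorem 1 parallels the design adaptivity found there by Delaigle, Fan, and Carroll (2009). Smooth *differences* between rough, directly observed functions are studied by Kennedy et al. (2024) and Shirota (2026). Xiang, Zhou, and Yang (2026) treat two regressions joined by a known operator. When $s=\beta$, our root-$n$ threshold agrees with that for quadratic functionals in inverse problems (Butucea and Meziani, 2011), which extends Bickel and Ritov (1988). The detection rate in Theorem 4 is that of Ingster, Sapatinas, and Suslina (2012); see also Lei (2014). We know of no earlier rates or efficiency results for $\theta(t)$ in (1.1).

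Several tools are borrowed. These are the product bias of series estimators (Donald and Newey, 1994), the uniform stability of spline projections (Huang, 2003), and the generalized jackknife (Schucany, Gray, and Owen, 1971). The jackknife plays the role of the higher-order corrections of Robins et al. (2008). One lower bound compares two mixtures, as in Robins et al. (2009).

Section 2 treats identifiability and estimation of $\theta(t)$, and Section 3 treats averages and efficiency. Sections 4 and 5 cover slopes with zeros and analytic predictors. Section 6 lists what remains open. The proofs are in the Supplementary Materials that follow.

## 2. Identifiability and Estimation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. Let $\mu_u$ and $K_u$ be the mean and covariance operator of $X$ given $U=u$. The reproducing kernel Hilbert space $H_u=K_u^{1/2}L_2$ has norm $\|f\|_u=\|K_u^{-1/2}f\|$.

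### 2.1 Model Identifiability

If $K_0$ and $K_1$ are injective, the equations $\mathrm{Cov}(X,Y\mid U=u)=K_ub_u$ determine $b_0$ and $b_1$. Hence $\theta$ is identified almost everywhere on $\{b\ne0\}$. Its values on $\{b=0\}$ do not affect the law of the data.

For $r>0$, let $C^r$ be the Hölder space of functions whose derivative of order $\lceil r\rceil-1$ is Hölder continuous of order $r-\lceil r\rceil+1$. Let $C^0$ be the bounded measurable functions. For $s>0$, $\beta\ge0$ and a fixed $L\ge2$, put

$$\mathcal F=\{(\theta,b):\|\theta\|_{C^s}\le L,\ \|b\|_{C^\beta}\le L\},\qquad \mathcal F_+=\{(\theta,b)\in\mathcal F:b\ge1/L\}.$$

A negative slope is handled by changing the sign of $Y$.

### 2.2 Population Least Squares

Fix an integer $\ell>\max(s,\beta,\alpha/2+1)$, with $\alpha$ as in (A2) below. For $k$ a power of two, let $S_k$ be the splines of order $\ell$ with simple knots on $k$ equal cells. Let $P_k$ be the orthogonal projection onto $S_k$. Define

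$$T(g)v=P_k(gv)\quad(v\in S_k),\qquad F(g_0,g_1)=T(g_0)^{-1}P_kg_1,$$

with $F=0$ if $T(g_0)$ is singular.

On $\mathcal F_+$, the spline $\theta_k=F(b_0,b_1)$ minimizes $\int(\theta-v)^2b$ over $v\in S_k$. It depends on the slopes only through their integrals against splines and products of two splines. These integrals can be estimated however rough $b$ is.

### 2.3 Estimation

Divide each group into a fixed number $J$ of folds whose sizes differ by at most one. In fold $j$ of group $u$, compute the sample covariance operator $\widehat K$ of $X$ and the sample cross-covariance $\widehat g$ of $X$ and $Y$. Set

$$\widehat b_u^{\,j}=(\widehat K+n^{-1}I)^{-1}\widehat g. \tag{2.1}$$

The penalty is deliberately small, because we use only integrals of (2.1) against smooth functions. With $J=1$, our estimator of the ratio is

$$\widehat\theta=F(\widehat b_0^{\,1},\widehat b_1^{\,1}).$$

### 2.4 Asymptotic Properties

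We impose the following conditions for $u=0,1$.

(A1) $E\|X\|^2<\infty$, and $E(\langle X-\mu_u,f\rangle^4\mid U=u)\le C\langle f,K_uf\rangle^2$ for all $f\in L_2$.

(A2) For some $\alpha>1$, $H_u$ equals the Sobolev space $H=H^{\alpha/2}[0,1]$, with an equivalent norm.

(A3) $\varepsilon$ is independent of $(X,U)$ and has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

Condition (A1) holds for Gaussian curves, and for independent principal component scores with bounded kurtosis. Condition (A2) makes $K_u$ injective, with eigenvalues of order $j^{-\alpha}$. It holds for the Ornstein–Uhlenbeck covariance with $\alpha=2$, and for all Matérn covariances. It also holds for the cosine basis with eigenvalues $j^{-\alpha}$, $1<\alpha<3$. We need no spacing of the eigenvalues, and $K_0$ may differ from $K_1$.

We call $\rho_n$ the *minimax rate* for a loss $d$ over a class if

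$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \inf\sup P(d>M\rho_n)=0,$$

and if, for normal errors and some $c>0$,

$$\liminf_{n\to\infty}\ \inf\sup P(d>c\rho_n)>0.$$

The infima are over estimators, and the suprema are over the class and the intercepts. The laws of $(X,U)$ and $\varepsilon$ are fixed. Our estimators use only the smoothness indices and $L$, while the lower bounds hold even if these laws are known.

**Theorem 1.** *Assume (A1)–(A3), $s>0$ and $\beta\ge0$. The minimax rate for $\|\widehat\theta-\theta\|$ over $\mathcal F_+$ is $n^{-s/(2s+\alpha+1)}$. It is attained by $\widehat\theta$ with $k\asymp n^{1/(2s+\alpha+1)}$. The lower bound holds even if $b\equiv1$ is known.*

**Remark 1.** Over the same class, $b$ cannot be estimated faster than $n^{-\beta/(2\beta+\alpha+1)}$; see Section S5. For $\beta=0$ it has no uniformly consistent estimator, yet the rate for $\theta$ is unchanged.

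## 3. Semiparametric Efficiency

The scalar comparisons in model (1.1) are the averages

$$\psi=\int_0^1w(t)\theta(t)\,dt,\qquad w\in C^\infty[0,1],\quad w\not\equiv0.$$

The choice $w\equiv1$ recovers a constant ratio. A weight with $\int w=0$ measures a departure from constancy.

To make the approximation bias small we may need a large $k$, and then the nonlinearity of $F$ creates a second bias. We remove it by a jackknife. For nonempty $S\subset\{1,\dots,J\}$, let $\widehat b_u^{\,S}$ be the average of $\widehat b_u^{\,j}$ over $j\in S$. Define

$$\widehat\theta^*=\frac1{J!}\sum_{S}(-1)^{J-|S|}|S|^J\,F(\widehat b_0^{\,S},\widehat b_1^{\,S}),\qquad \widehat\psi=\langle w,\widehat\theta^*\rangle. \tag{3.1}$$

Put

$$\gamma=\min(s,\beta),\qquad D=\alpha+\max\{2s,\ 2\beta,\ s+\beta+1/2\}.$$

If $s+\beta>1/2$, then $D>\alpha+1$, and we take

$$k\asymp n^{1/D},\qquad J\ge D/(D-\alpha-1). \tag{3.2}$$

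The same $\widehat\theta^*$ serves for every $w$.

**Theorem 2.** *Assume (A1)–(A3), $s>0$ and $\beta\ge0$.*

*(i) Let $s+\beta>1/2$. If $\gamma\ne\alpha/2$, the minimax rate for $|\widehat\psi-\psi|$ over $\mathcal F_+$ is*

$$n^{-\min\{1/2,\ (s+\beta)/D\}},$$

*and (3.1)–(3.2) attains it. If $\gamma=\alpha/2$, the lower bound is unchanged and the upper bound holds with an extra factor $\log n$.*

*(ii) Let $\gamma\ne\alpha/2$, with no restriction on $s+\beta$. The minimax rate over $\mathcal F_+$ is $n^{-1/2}$ if and only if $\gamma>\alpha/2$ and $s+\beta\ge\alpha+1/2$.*

The obstruction is an oscillation shared by $\theta$ and $b$. At frequency $k$ it can move $\psi$ by $k^{-s-\beta}$ while leaving the local averages of both slopes unchanged. The first two terms in $D$ arise when the oscillation in $\theta$, or that in $b$, is too small to see. The third arises when neither oscillation can be located and only their correlation is informative.

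To state the limit law, put $Z_u(K_ug;X)=\langle X-\mu_u,g\rangle$. Given $U=u$, this has variance $\|K_ug\|_u^2$. So $Z_u(f;X)$ extends by continuity to all $f\in H_u$.

**Theorem 3.** *Assume (A1)–(A3), $\gamma>\alpha/2$ and $s+\beta>\alpha+1/2$. For each $(\theta,b)\in\mathcal F_+$, the estimator (3.1)–(3.2) satisfies*

$$\sqrt n(\widehat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\frac{U_i}{\pi_1}Z_1\Big(\frac wb;X_i\Big)-\frac{1-U_i}{\pi_0}Z_0\Big(\frac{w\theta}b;X_i\Big)\Big\}\varepsilon_i+o_p(1).$$

*Its limit law is normal with mean zero and variance*

$$\sigma^2\big(\pi_1^{-1}\|w/b\|_1^2+\pi_0^{-1}\|w\theta/b\|_0^2\big).$$

*If $\varepsilon$ is normal and $(\theta,b)$ is an interior point of $\mathcal F_+$, then $\widehat\psi$ is regular and semiparametrically efficient.*

**Remark 2.** The usual analysis of a one-step estimator bounds its remainder by the product of the $L_2$ errors for $\theta$ and $b$. Even with the rate of Theorem 1, this requires $4s\beta>(\alpha+1)^2$. For Ornstein–Uhlenbeck curves and $s=\beta$, that means $s>3/2$, whereas the true threshold is $5/4$.

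**Remark 3.** The upper bound in Theorem 2 and the expansion in Theorem 3 need $b\ge1/L$ only on a known neighborhood of the support of $w$. The small change to the estimator is given in Section S3.

## 4. Extension to Slopes with Zeros

We now place no restriction on the zeros or the sign of $b$. In view of Section 2.1, we use the loss $\|(\widehat\theta-\theta)b\|$, which ignores the set where $\theta$ has no effect. The estimator examines windows of all dyadic lengths, each at its own resolution.

**Step 1.** Let $m\asymp n^{1/(2s+\alpha+1)}$ be a power of two. For $h=1,1/2,\dots,1/m$, put

$$\kappa_h=(nh^{2s+1/2})^{1/(2\beta+\alpha+1/2)}.$$

Let $k_h$ be the smallest power of two that is at least $\max(1/h,\kappa_h)$. Cut each dyadic interval $I$ of length $h$ into cells of length $1/k_h$. A *block* of $I$ is a union of consecutive cells.

**Step 2.** Consider the functions $e^{-1/\{t(1-t)\}}q(t)$ on $(0,1)$, with $q$ a polynomial of degree less than $2\ell$. Rescale them to each cell and extend them by zero. For a block $A$, let $P_A$ be the orthogonal projection onto the span of those belonging to its cells. Using $J=2$ folds, define for a polynomial $p$

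$$\widehat Q_A(p)=\langle P_A(\widehat b_1^{\,1}-p\widehat b_0^{\,1}),P_A(\widehat b_1^{\,2}-p\widehat b_0^{\,2})\rangle,\qquad \widehat W_A=\langle P_A\widehat b_0^{\,1},P_A\widehat b_0^{\,2}\rangle.$$

**Step 3.** Let $p_I\vartheta$ be the Taylor polynomial of $\vartheta$, of degree $\lceil s\rceil-1$, at the left end of $I$. For a large constant $C_0$, put

$$\Gamma_I(\vartheta)=\max_{A}\{\widehat Q_A(p_I\vartheta)-C_0h^{2s}\widehat W_A\}_+,$$

where the maximum is over the blocks of $I$. Let $\widetilde\theta$ minimize $\sum_h\sum_I\Gamma_I(\vartheta)$ over $\|\vartheta\|_{C^s}\le L$, to within $1/n$.

The criterion is continuous in finitely many Taylor coefficients, so $\widetilde\theta$ can be chosen measurably. The subtracted term allows a Taylor error proportional to the unknown local size of $b$.

**Theorem 4.** *Assume (A1)–(A3), $s>0$ and $\beta\ge0$. The minimax rate for $\|(\widehat\theta-\theta)b\|$ over $\mathcal F$ is*

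$$n^{-s/(2s+\alpha+1)}+n^{-2\beta/(4\beta+2\alpha+1)},$$

*and $\widetilde\theta$ attains it.*

For $\beta>0$, the second term is of smaller order than the error $n^{-\beta/(2\beta+\alpha+1)}$ that is unavoidable in estimating $b$.

## 5. Extension to Analytic Predictors

Write $f_j$, $j\in\mathbb Z$, for the Fourier coefficients of $f$, and replace (A2) by the following.

(B) For some $\kappa>0$ and $u=0,1$, $H_u$ consists of the $f$ with $\sum_je^{2\kappa|j|}|f_j|^2<\infty$, and $\|f\|_u^2$ is equivalent to this sum.

For $s>0$, let $\mathcal A=\{(\theta,b):|\theta_j|\le Le^{-s|j|}\text{ for all }j,\ 1/L\le b\le L\}$.

**Theorem 5.** *Assume (A1), (A3), (B) and $s\ne\kappa$. The minimax rate for $\|\widehat\theta-\theta\|$ over $\mathcal A$ is*

$$n^{-s/\{2\kappa+2\max(\kappa,s)\}}.$$

*If $b$ is known to the statistician, it is $n^{-s/(2\kappa+2s)}$.*

The two rates differ when $s<\kappa$. An unseen component of $b$ at frequency $2k$ can then imitate a change in $\theta$ at frequency $k$. Under (A2), doubling the frequency affects only constants.

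## 6. Discussions

For fully observed curves satisfying (A1)–(A3), the slope affects the comparison of two samples in two separate ways. When it is bounded away from zero, its roughness leaves the rate for $\theta(t)$ unchanged but can rule out root-$n$ inference on averages. When it may vanish, its detection rate limits what can be learned about $\theta(t)$.

Some cases remain open. We have not determined the rate for averages when $s+\beta\le1/2$, or the exact logarithmic factor when $\gamma=\alpha/2$. The tuning uses the smoothness indices, and we do not address the computation of $\widetilde\theta$. Sparsely observed curves are not covered.

## Supplementary Materials

Constants in $\lesssim$ and $O_p$ are uniform over the parameter class and do not depend on $n$, $k$ or $h$.

### S1. The ridge estimators

Put $\xi_u^j=\widehat b_u^{\,j}-b_u$, and let $\bar\xi_u$ be the average over folds. The *design* is $\{(X_i,U_i)\}_{i\le n}$.

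**Lemma 1.** *Assume (A1), (A3), that each $K_u$ is injective, and that $\|b_u\|\le C$. There are events $\mathcal E_n$, determined by the design and with $P(\mathcal E_n)\to1$, such that the following holds. Given a design in $\mathcal E_n$, the $\xi_u^j$ are independent and, for every $p\ge2$,*

$$(E|\langle\xi_u^j,f\rangle|^p)^{1/p}\le C_p\,n^{-1/2}\|f\|_u,\qquad f\in H_u. \tag{S.1}$$

*If also $b_u\in H_u$ is fixed and $f_n\to f$ in $H_u$, then*

$$\langle\bar\xi_u,f_n\rangle=\frac1{n\pi_u}\sum_{i:U_i=u}Z_u(f;X_i)\varepsilon_i+o_p(n^{-1/2}). \tag{S.2}$$

*Proof.* Fix a fold, of size $N\sim n\pi_u/J$. Write $K=K_u$ and $\lambda=1/n$. The vector $V=(K+\lambda)^{-1/2}(X-\mu_u)$ has covariance $\Sigma\le I$. In terms of the eigenvalues $\lambda_j$ of $K$,

$$n^{-1}\mathrm{tr}\,\Sigma=\sum_j\lambda_j/(n\lambda_j+1)\to0$$

by dominated convergence.

We bound the sample covariance from below by truncation, in the spirit of Koltchinskii and Mendelson (2015). For a unit vector $v$, (A1) gives

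$$E\min(\langle V,v\rangle^2,M^2)\ge\langle v,\Sigma v\rangle-C/M^2.$$

The map $x\mapsto\min(x^2,M^2)$ is $2M$-Lipschitz. By symmetrization and contraction, the sample means of these truncated variables differ from their expectations by $O_p\{M(\mathrm{tr}\,\Sigma/n)^{1/2}\}$, uniformly in $v$. Centering subtracts at most $\|\bar V\|^2=o_p(1)$.

Letting $M$ grow slowly, we obtain $\eta_n\to0$ such that

$$\widehat K+\lambda\ge(1-\eta_n)(K+\lambda)$$

with probability tending to one. Let $\mathcal E_n$ be the event that this inequality and $N\ge n\pi_u/(2J)$ hold in every fold. On $\mathcal E_n$, the operator $R=(\widehat K+\lambda)^{-1}$ satisfies

$$\langle f,Rf\rangle\le(1-\eta_n)^{-1}\|f\|_u^2. \tag{S.3}$$

With $c_i=\langle Rf,X_i-\bar X\rangle$, we have

$$\langle\xi_u^j,f\rangle=-\lambda\langle f,Rb_u\rangle+N^{-1}\sum_ic_i\varepsilon_i.$$

The first term is at most $\lambda\langle f,Rf\rangle^{1/2}\langle b_u,Rb_u\rangle^{1/2}$ in absolute value. Since $R\le1/\lambda$, it is $O(n^{-1/2}\|f\|_u)$. If $b_u\in H_u$, it is $O(n^{-1}\|f\|_u)$. Also

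$$N^{-1}\sum_ic_i^2=\langle Rf,\widehat KRf\rangle\le\langle f,Rf\rangle.$$

The Marcinkiewicz–Zygmund inequality now gives (S.1).

For $f=Kg$, (S.3) and the law of large numbers give

$$N^{-1}\sum_i(c_i-\langle g,X_i-\bar X\rangle)^2\le\langle f,Rf\rangle-2\langle f,g\rangle+\langle g,(\widehat K+\lambda)g\rangle\le o_p(1).$$

So $N^{-1}\sum_i\{c_i-Z_u(f;X_i)\}^2=o_p(1)$, which proves (S.2) for $f_n=f=Kg$. Such $f$ are dense in $H_u$. On $\mathcal E_n$, the left side of (S.2) and the sum on the right are linear in the test function, with second moments $O(n^{-1}\|f\|_u^2)$. The general case follows by approximation. $\square$

From now on, expectations in the upper bounds are conditional on a design in $\mathcal E_n$.

### S2. Upper bound in Theorem 1

We use two standard facts about splines (DeVore and Lorentz, 1993).

- The $L_2$-normalized B-splines $B_i$ form a Riesz basis of $S_k$, uniformly in $k$. Each is supported on at most $\ell$ cells and is $O(k^{1/2})$.
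- For $r<\ell$, a local quasi-interpolant approximates $f\in C^r$ uniformly to within $Ck^{-r}\|f\|_{C^r}$.

Let $f$ be a piecewise polynomial of degree at most $2\ell$ on the same cells, with $\ell-2$ continuous derivatives. Markov's inequality on each cell gives $\|f\|_{H^{\ell-1}}\lesssim k^{\ell-1}\|f\|$. By interpolation,

$$\|f\|_H\lesssim k^{\alpha/2}\|f\|. \tag{S.4}$$

Write $T=T(b)$. Its spectrum lies in $[1/L,L]$, and $\Pi_kf=T^{-1}P_k(bf)$ is the projection onto $S_k$ in $L_2(b\,dt)$. The matrix $(\int bB_iB_j)$ is banded and has uniformly bounded condition number. The entries of its inverse therefore decay geometrically away from the diagonal, uniformly in $k$ and $b$ (Demko, Moss, and Smith, 1984). Hence $\Pi_k$ is bounded in the supremum norm. Since $\theta_k=\Pi_k\theta$, we get $\|\theta_k-\theta\|_\infty\lesssim k^{-s}$.

Put $\delta=k^{(\alpha+1)/2}n^{-1/2}$. Let $(\xi_0,\xi_1)$ be the errors of one fold, or an average over folds. By (S.1) and (S.4), each entry $\langle\xi_0,B_iB_j\rangle$ has $p$th moment $O(\delta^p)$. These entries form a banded matrix, so

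$$\|T(\xi_0)\|_{\rm op}=O_p(\delta k^{1/p})\quad\text{for every }p\ge2. \tag{S.5}$$

We have $\|P_kg\|^2\asymp\sum_i\langle g,B_i\rangle^2$ and $\sum_iB_i^2\lesssim k$. So the same two bounds give, for fixed $v\in S_k$,

$$E\|T(\xi_0)v\|^2\lesssim\delta^2\|v\|^2,\qquad E\|P_k(\xi_1-\theta_k\xi_0)\|^2\lesssim\delta^2. \tag{S.6}$$

Whenever $\|T(\xi_0)\|_{\rm op}\le1/(2L)$,

$$F(b_0+\xi_0,b_1+\xi_1)-\theta_k=\{T+T(\xi_0)\}^{-1}P_k(\xi_1-\theta_k\xi_0). \tag{S.7}$$

For $k\asymp n^{1/(2s+\alpha+1)}$ we have $\delta\asymp k^{-s}$. Taking $p>1/s$ in (S.5) shows that (S.7) applies with probability tending to one. Then (S.6) gives $\|\widehat\theta-\theta\|=O_p(k^{-s})$. $\square$

### S3. Upper bound in Theorem 2, and proof of Theorem 3

**Approximation bias.** Let $\varphi_k=T^{-1}P_kw=\Pi_k(w/b)$. Since $w/b$ is bounded in $C^\beta$, we have $\|\varphi_k-w/b\|_\infty\lesssim k^{-\beta}$. Orthogonality in $L_2(b\,dt)$ gives

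$$\langle w,\theta-\theta_k\rangle=\int b\,(w/b-\varphi_k)(\theta-\theta_k)=O(k^{-s-\beta}). \tag{S.8}$$

**Expansion.** For pairs $\xi^i=(\xi_0^i,\xi_1^i)$, define the multilinear forms

$$\Lambda_j(\xi^1,\dots,\xi^j)=(-1)^{j-1}\langle v_{j-1},\xi_1^j-\theta_k\xi_0^j\rangle,$$

where $v_0=\varphi_k$ and $v_i=T^{-1}T(\xi_0^i)v_{i-1}$. Expanding the inverse in (S.7) in a Neumann series gives

$$\langle w,F(b_0+\xi_0,b_1+\xi_1)-\theta_k\rangle=\sum_{j=1}^J\Lambda_j(\xi,\dots,\xi)+O_p(\delta^{J+1}k^{J/p}).$$

Under (3.2), $\delta$ is of the order of a negative power of $n$, and $\delta^J\lesssim n^{-1/2}$. For large $p$ the remainder is therefore $o_p(n^{-1/2})$.

Apply this to each average $\xi^S$ of the fold errors. Multilinearity gives

$$|S|^J\Lambda_j(\xi^S,\dots,\xi^S)=\sum_{(i_1,\dots,i_J)\in S^J}\Lambda_j(\xi^{i_1},\dots,\xi^{i_j}).$$

Now sum over $S$ with the signs in (3.1). By inclusion and exclusion, only the tuples containing every index survive, and these are the permutations. The same argument shows that the weights in (3.1) add up to one. Thus

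$$\widehat\psi-\langle w,\theta_k\rangle=\sum_{j=1}^J\frac1{J!}\sum_{\text{permutations}}\Lambda_j(\xi^{i_1},\dots,\xi^{i_j})+o_p(n^{-1/2}).$$

**Terms with $j\ge2$.** Each term now involves distinct, hence independent, folds. Repeated use of (S.6) gives $E\|v_{j-1}\|^2\lesssim\delta^{2(j-1)}$. Condition on $v_{j-1}$ and apply (S.1) and (S.4) to the last fold. This gives

$$E\Lambda_j^2\lesssim n^{-1}k^\alpha\delta^{2(j-1)}.$$

These terms therefore total $O_p(k^{\alpha+1/2}/n)$. This is $O_p(k^{-s-\beta})$, because $D\ge\alpha+s+\beta+1/2$. We have shown that

$$\widehat\psi-\psi=\langle\bar\xi_1,\varphi_k\rangle-\langle\bar\xi_0,\varphi_k\theta_k\rangle+O_p(k^{-s-\beta})+o_p(n^{-1/2}). \tag{S.9}$$

**Linear term.** For every power of two $l$, the functions $\varphi_l$ and $\varphi_l\theta_l$ are uniformly within $Cl^{-\gamma}$ of $w/b$ and $w\theta/b$. Telescoping over dyadic $l$ and using (S.4) gives

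$$\|\varphi_k\|_H+\|\varphi_k\theta_k\|_H\lesssim\sum_{l=1,2,4,\dots,k}l^{\alpha/2-\gamma}. \tag{S.10}$$

By (S.1), the linear term in (S.9) is $O_p(n^{-1/2})$ if $\gamma>\alpha/2$, and $O_p(n^{-1/2}\log n)$ if $\gamma=\alpha/2$. If $\gamma<\alpha/2$, it is $O_p(n^{-1/2}k^{\alpha/2-\gamma})$. This is $O_p(k^{-s-\beta})$, because $D\ge\alpha+2\max(s,\beta)$. The upper bound in Theorem 2(i) follows.

**Proof of Theorem 3.** Here $(s+\beta)/D>1/2$, so the remainders in (S.9) are $o_p(n^{-1/2})$. The telescoping series behind (S.10) converge in $H$. Hence $\varphi_k\to w/b$ and $\varphi_k\theta_k\to w\theta/b$ in $H$. Also $b_0,b_1\in C^\gamma\subset H$. Now (S.2) gives the expansion, and the central limit theorem gives the limit law.

For efficiency, consider the paths $(\theta+x\eta,\ b+x\zeta)$, with $\eta,\zeta$ smooth and the two group means of $Y$ held fixed. Put $d_0=\zeta$ and $d_1=\theta\zeta+b\eta$. For normal errors, the score at $x=0$ is $\sigma^{-2}\varepsilon\langle X-\mu_U,d_U\rangle$. Its covariance with the stated influence function is

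$$\langle w/b,d_1\rangle-\langle w\theta/b,d_0\rangle=\langle w,\eta\rangle,$$

which is the derivative of $\psi$ along the path.

The pairs $(d_0,d_1)$ are dense in $L_2\times L_2$, so the influence function lies in the closed span of these scores. It is orthogonal to the scores for the intercepts, for $\sigma^2$ and for the design law. It is therefore the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). $\square$

**Proof of Remark 3.** Take a smooth $\chi$ with $0\le\chi\le1$, supported where $b\ge1/L$ and equal to one near the support of $w$. Replace $(\widehat b_0^{\,j},\widehat b_1^{\,j})$ by $(\chi\widehat b_0^{\,j}+1-\chi,\ \chi\widehat b_1^{\,j})$. Multiplication by $\chi$ is bounded on $H$, so (S.1) persists.

The new slope is bounded in $C^\beta$ and is at least $1/L$. The new ratio $\theta'$ is bounded in $C^\gamma$ and equals $\theta$ near the support of $w$. Only (S.8) used more than $C^\gamma$ smoothness of the ratio.

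In (S.8) we may replace $\varphi_k$ by the quasi-interpolant of $w/b$. The integrand is then supported within $O(1/k)$ of the support of $w$. On that set $\Pi_k(\theta'-\theta)$ is exponentially small in $k$, by the geometric decay in Section S2. So $|\theta'-\Pi_k\theta'|\lesssim k^{-s}$ there, and (S.8) still holds. $\square$

### S4. Upper bound in Theorem 4

Fix $I$ of length $h$ and write $k=k_h$. Let $\|\cdot\|_A$ be the $L_2(A)$ norm. Put

$$Q_A(p)=\|P_A(b_1-pb_0)\|^2,\qquad W_A=\|P_Ab\|^2.$$

**Lemma 2.** *Let $q$ be a polynomial of degree less than $\ell$. Suppose $\sup_\Delta|q|\ge x>0$ for every cell $\Delta$ of a block $A$. Then*

$$x^2\|b\|_A^2\lesssim\|P_A(qb)\|^2+x^2hk^{-2\beta}.$$

*Proof.* On a cell $\Delta$ there is a polynomial $r$ of degree less than $\ell$ with $\|b-r\|_\Delta\lesssim k^{-\beta-1/2}$. The projection $P_\Delta$ is injective on polynomials of degree less than $2\ell$. By compactness and scaling, $\|P_\Delta(qr)\|\ge c\sup_\Delta|q|\,\|r\|_\Delta$. Consequently

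$$\|P_\Delta(qb)\|\ge\sup_\Delta|q|\,\big(c\|b\|_\Delta-Ck^{-\beta-1/2}\big).$$

This gives $\|b\|_\Delta\lesssim x^{-1}\|P_\Delta(qb)\|+k^{-\beta-1/2}$. Square and sum over the at most $kh$ cells. $\square$

**Lemma 3.** *There is $N_I\ge0$ with $EN_I\lesssim k^\alpha(kh)^{1/2}/n$ such that*

$$|\widehat Q_A(p)-Q_A(p)|\le\tfrac12Q_A(p)+N_I,\qquad|\widehat W_A-W_A|\le\tfrac12W_A+N_I$$

*for all blocks $A$ of $I$ and all polynomials $p$ of degree less than $\ell$ with $\sup_I|p|\le C$.*

*Proof.* Let $e_1,\dots,e_\ell$ be the monomials rescaled to $I$. Both statistics have the form $\langle P_A(f+\zeta^1),P_A(f+\zeta^2)\rangle$. Here $f$ is a linear combination of $b_1,e_1b_0,\dots,e_\ell b_0$ with bounded coefficients. The error $\zeta^j$ is the same combination of $\zeta_0^j=\xi_1^j$ and $\zeta_i^j=e_i\xi_0^j$.

For $v$ in the range of $P_A$, scaling and interpolation give $\|v\|_H+\|e_iv\|_H\lesssim k^{\alpha/2}\|v\|$. So by (S.1), every moment norm of $\langle\zeta_i^j,v\rangle$ is $O(\nu\|v\|)$, where $\nu^2=k^\alpha/n$.

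The vector $P_Af$ lies in a nonrandom subspace of the range of $P_A$, of dimension at most $\ell+1$. Let $P_A'$ project onto this subspace. Then

$$|\langle P_Af,\zeta^1+\zeta^2\rangle|\le\tfrac12\|P_Af\|^2+C\sum_{i,j}\|P_A'\zeta_i^j\|^2.$$

The last sum has fourth moment $O(\nu^8)$, and there are at most $(kh)^2$ blocks. Its maximum over $A$ therefore has mean $O\{\nu^2(kh)^{1/2}\}$.

It remains to bound $R_A=\langle P_A\zeta_i^1,P_A\zeta_{i'}^2\rangle$ for fixed $i,i'$. Conditioning on the first fold gives

$$(ER_A^4)^{1/4}\lesssim\nu\,(E\|P_A\zeta_i^1\|^4)^{1/4}\lesssim\nu^2(k|A|)^{1/2}.$$

The quantity $R_A$ is additive in $A$. Each block is a disjoint union of dyadic blocks, with at most two of each length. Hence

$$E\max_A|R_A|\lesssim\nu^2\sum_{j\ge0}2^{j/4}(2^{-j}kh)^{1/2}\lesssim\nu^2(kh)^{1/2}.$$

Let $N_I$ be a large multiple of the sum of these finitely many maxima. $\square$

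Put $\mathcal B_I=N_I+h^{2s+1}k^{-2\beta}$.

**The criterion at the truth.** Taylor's theorem and Lemma 2 with $q=1$ give

$$Q_A(p_I\theta)\le Ch^{2s}\|b\|_A^2\le C_1h^{2s}(W_A+hk^{-2\beta}). \tag{S.11}$$

Take $C_0\ge3C_1$. Then Lemma 3 yields $\Gamma_I(\theta)\lesssim\mathcal B_I$.

**The criterion at another point.** Let $\|\vartheta\|_{C^s}\le L$ and $q=p_I\vartheta-p_I\theta$. The cells that meet $\{|q|\ge Mh^s\}$ form at most $2\ell$ blocks. On such a block, Lemma 3, (S.11) and $W_A\le\|b\|_A^2$ give

$$\|P_A(qb)\|^2\le2Q_A(p_I\vartheta)+2Q_A(p_I\theta)\lesssim\Gamma_I(\vartheta)+N_I+h^{2s}\|b\|_A^2.$$

Lemma 2 with $x=Mh^s$ then shows that

$$M^2h^{2s}\|b\|_A^2\le C\{\Gamma_I(\vartheta)+N_I+h^{2s}\|b\|_A^2+M^2h^{2s+1}k^{-2\beta}\},$$

where $C$ does not depend on $M$. Fix $M^2\ge2C$ and absorb the third term into the left side. Since $|\vartheta-\theta-q|\lesssim h^s$ on $I$, there is a constant $M'$ such that

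$$h^{2s}\int_Ib^2\,1\{|\vartheta-\theta|\ge M'h^s\}\lesssim\Gamma_I(\vartheta)+\mathcal B_I. \tag{S.12}$$

**Summation.** For $|y|\le2L$ we have $y^2\lesssim m^{-2s}+\sum_hh^{2s}1\{|y|\ge M'h^s\}$. Sum (S.12) over $h$ and $I$ with $\vartheta=\widetilde\theta$, and use the minimizing property. This gives

$$E\|(\widetilde\theta-\theta)b\|^2\lesssim m^{-2s}+\sum_h\Big(\frac{k_h^{\alpha+1/2}}{nh^{1/2}}+h^{2s}k_h^{-2\beta}\Big)\lesssim m^{-2s}+\sum_h\Big\{\frac{h^{-\alpha-1}}n+z(h)\Big\},$$

where $z(h)=h^{2s}\kappa_h^{-2\beta}$.

The terms $h^{-\alpha-1}/n$ sum to $O(m^{-2s})$. The function $z$ is a multiple of a power of $h$, and

$$z(1)=n^{-4\beta/(4\beta+2\alpha+1)},\qquad z(1/m)\asymp m^{-2s-2\beta(\alpha+1/2)/(2\beta+\alpha+1/2)}.$$

If that power is nonzero, then $\sum_hz(h)\lesssim z(1)+z(1/m)$. If it is zero, then $\beta>0$ and $\sum_hz(h)\lesssim z(1/m)\log m\lesssim m^{-2s}$. This proves the upper bound. $\square$

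### S5. Lower bounds in Theorems 1, 2 and 4

Let the errors be normal and take $a_u=-\langle\mu_u,b_u\rangle$. If two parameter values have slopes that differ by $d_0,d_1$, their Kullback–Leibler divergence is

$$\frac n{2\sigma^2}\sum_u\pi_u\langle d_u,K_ud_u\rangle. \tag{S.13}$$

Fix an integer $M>\max(\beta,\alpha/2)$. Let $g$ be the $M$th derivative of a nonzero smooth function with compact support in $(0,1)$. For $x\in\mathbb R^k$, put $g_x(t)=\sum_jx_jg(kt-j+1)$. Then

$$\|g_x\|^2\asymp|x|^2/k,\qquad \|g_x\|_{C^r}\lesssim k^r\max_j|x_j|.$$

Integration by parts gives $|\langle g_x,f\rangle|\lesssim k^{-M}\|g_x\|\|f\|_{H^M}$. Interpolating with the Cauchy–Schwarz bound gives $|\langle g_x,f\rangle|\lesssim k^{-\alpha/2}\|g_x\|\|f\|_H$. By (A2) and duality,

$$\langle g_x,K_ug_x\rangle\lesssim k^{-\alpha-1}|x|^2. \tag{S.14}$$

Define the symmetric matrix $G_u$ by $x^\top G_ux=\sum_{i:U_i=u}\langle X_i-\mu_u,g_x\rangle^2$. From (S.14) and (A1),

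$$\|EG_u\|_{\rm op}\lesssim nk^{-\alpha-1},\qquad E\|G_u-EG_u\|_F^2\lesssim nk^{-2\alpha}, \tag{S.15}$$

where $\|\cdot\|_F$ is the Frobenius norm. Below, $c$ is a small constant and $\omega$ is a vector of signs.

**Theorem 1.** Take $b=1$ and $\theta=1+ck^{-s}g_\omega$, with $k\asymp n^{1/(2s+\alpha+1)}$. The Varshamov–Gilbert lemma gives at least $2^{k/8}$ such ratios at mutual distance of order $k^{-s}$. By (S.13) and (S.14), their divergences are $O(c^2k)$. Fano's inequality gives the bound (Tsybakov, 2009, Chapter 2).

The same argument with $\theta=1$, $b=1+ck^{-\beta}g_\omega$ and $k\asymp n^{1/(2\beta+\alpha+1)}$ proves Remark 1.

**Theorem 2(i).** The two points $b=1$, $\theta=1\pm cn^{-1/2}w$ give the bound $n^{-1/2}$.

For the other bound, take $k\asymp n^{1/D}$, $r_0=ck^{-\beta}$ and $r_1=ck^{-s}$. Choose an interval on which $|w|$ is bounded away from zero. Put independent uniform signs $\omega_j$ on the cells inside it, and set $\omega_j=0$ elsewhere. Consider the two priors

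$$b=1+r_0g_\omega,\qquad\theta_\pm=1\pm\frac{r_1g_\omega}{1+r_0g_\omega}.$$

For small $c$, both are supported on $\mathcal F_+$. We have

$$\psi-\int w=\pm\Big(r_1\int wg_\omega-r_0r_1\int\frac{wg_\omega^2}{1+r_0g_\omega}\Big).$$

The first integral is $O(k^{-M})=o(r_0)$. The second has a fixed sign and is bounded away from zero. So the values of $\psi$ under the two priors are separated by a multiple of $k^{-s-\beta}$. It suffices to bound the total variation distance between the two mixtures away from one.

The slopes are $b_0=1+r_0g_\omega$ and $b_1=1+(r_0\pm r_1)g_\omega$. Since $D>2$, we have $k^2=o(n)$. By (S.15), with probability tending to one,

$$G_u\le\sigma^2\tau^2I\quad(u=0,1),\qquad\tau^2=Cnk^{-\alpha-1}.$$

A normal linear model with coefficient $x$ and information matrix at most $\tau^2I$ can be simulated from one $N(\tau x,I)$ observation. Put $t_u=\tau r_u$. For such designs it is therefore enough to compare at most $k$ independent observations from $\mathsf M_{v_+}$ and from $\mathsf M_{v_-}$, where

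$$\mathsf M_v=\tfrac12N(v,I_2)+\tfrac12N(-v,I_2),\qquad v_\pm=(t_0,\ t_0\pm t_1).$$

We have $\mathsf M_v=\mathsf M_{-v}$, and one of $\pm v_-$ lies within $C\min(t_0,t_1)$ of $v_+$. By convexity, the Hellinger distance between $\mathsf M_{v_+}$ and $\mathsf M_{v_-}$ is $O\{\min(t_0,t_1)\}$.

If $t_0,t_1\le1$, we can improve this. The score of $\mathsf M_v$ at $y$ is $y\tanh(v^\top y)-v$, whose norm is at most $|v|(1+|y|^2)$. Integrating the root Fisher information along the segment between the two points bounds the Hellinger distance by $Ct_0t_1$.

In all cases, the squared Hellinger distance between the product laws is at most a constant times

$$k\min(t_0^2,t_1^2,t_0^2t_1^2)\lesssim c^2\min\{nk^{-\alpha-2\beta},\ nk^{-\alpha-2s},\ (nk^{-\alpha-s-\beta-1/2})^2\}\lesssim c^2.$$

The last step is the definition of $D$. A small $c$ completes the proof.

**Theorem 2(ii).** The inequality $(s+\beta)/D\ge1/2$ is equivalent to $\gamma\ge\alpha/2$ together with $s+\beta\ge\alpha+1/2$. So part (i) settles the case $s+\beta>1/2$.

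If $s+\beta\le1/2$, raise the larger index to one. The priors for the new indices lie in the original class when $c$ is small. Since $\gamma\le1/4<\alpha/2$, they rule out the rate $n^{-1/2}$.

**Theorem 4.** The first term comes from the construction for Theorem 1, in which $b=1$.

For the second, take $k\asymp n^{1/(2\beta+\alpha+1/2)}$ and $b=ck^{-\beta}g_\omega$ with independent uniform signs. Let $\theta\equiv1$ or $\theta\equiv2$. The function $b^2$ does not depend on $\omega$. The two ratios are at distance $\|b\|\asymp k^{-\beta}$ in the weighted norm.

Given the design, compare either mixture with the law under $b=0$. Put $B=\sigma^{-2}c^2k^{-2\beta}(G_0+\theta^2G_1)$, and let $\omega'$ be an independent copy of $\omega$. When $\|B\|_F<1$,

$$1+\chi^2=E\exp(\omega^\top B\omega')\le\det(I-B^2)^{-1/2}\le(1-\|B\|_F^2)^{-1/2}.$$

The first inequality replaces both sign vectors by standard normal vectors, using $\cosh x\le e^{x^2/2}$.

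By (S.15) and $k\lesssim n$, we have $E\|B\|_F^2\lesssim c^4n^2k^{-4\beta-2\alpha-1}\lesssim c^4$. For small $c$, both mixtures are thus within $1/4$ of the same law in total variation. This gives the lower bound $k^{-\beta}\asymp n^{-2\beta/(4\beta+2\alpha+1)}$. $\square$

### S6. Proof of Theorem 5

**Upper bounds.** Use $\widehat\theta$ with $S_k$ replaced by the trigonometric polynomials of degree at most $k$. Lemma 1 and (S.7) still apply, with $\theta^{(k)}=F(b_0,b_1)$ in place of $\theta_k$.

Since $\theta^{(k)}$ is a projection in an equivalent norm, $\|\theta^{(k)}-\theta\|\lesssim e^{-sk}$. Its Fourier coefficients are therefore $O(e^{-s|j|})$ for $|j|\le k$. For the Fourier basis function $e_i$, and $s\ne\kappa$, this gives

$$\|\theta^{(k)}e_i\|_u\lesssim e^{\kappa|i|+(\kappa-s)_+k}.$$

The norm of $T(\xi_0)$ is at most the sum of the absolute Fourier coefficients of $\xi_0$ up to order $2k$. So by (S.1),

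$$E\|T(\xi_0)\|_{\rm op}\lesssim n^{-1/2}e^{2\kappa k},\qquad E\|P_k(\xi_1-\theta^{(k)}\xi_0)\|\lesssim n^{-1/2}e^{\{\kappa+\max(\kappa,s)-s\}k}.$$

Let $k$ be the largest integer with $e^{\{\kappa+\max(\kappa,s)\}k}\le c\sqrt n$. By (S.7) and Markov's inequality, $\|\widehat\theta-\theta\|\lesssim e^{-sk}$ with probability $1-O(c)-o(1)$. Since $c$ is arbitrary, this proves the first upper bound.

If $b$ is known, we may take $\xi_0=0$. The error is then $O_p(e^{-sk}+n^{-1/2}e^{\kappa k})$, and balancing the terms gives the second upper bound.

**Lower bounds.** Write $c_j(t)=\cos(2\pi jt)$ and $r=e^{-sk}$.

With $b=1$, compare $\theta=1$ and $\theta=1+rc_k$. By (S.13) and (B), the divergence is $O(ne^{-2(\kappa+s)k})$. Taking $k=\lceil\log n/(2\kappa+2s)\rceil$ gives the lower bound $n^{-s/(2\kappa+2s)}$, whether or not $b$ is known.

For unknown $b$, compare also

$$(\theta,b)=(1+rc_k,\ 1+\tfrac12c_{2k})\qquad\text{and}\qquad(\theta',b')=(1+\tfrac54rc_k,\ 1).$$

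Both lie in $\mathcal A$, and

$$b-b'=\tfrac12c_{2k},\qquad\theta b-\theta'b'=\tfrac12c_{2k}+\tfrac14rc_{3k}.$$

The divergence is therefore $O(ne^{-4\kappa k})$, while $\|\theta-\theta'\|\asymp e^{-sk}$. Taking $k=\lceil\log n/(4\kappa)\rceil$ gives the lower bound $n^{-s/(4\kappa)}$. $\square$
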